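# When are beliefs on beliefs needed for sequential transmission over a broadcast channel with nested feedback?

Claude

*Autonomous unpublished manuscript*

*Abstract*— For real-time transmission of a Markov source over a physically degraded broadcast channel with nested feedback, Mahajan showed that an optimal encoder can be based on the inner decoder's belief and on the outer decoder's belief about that belief. We determine the finite channels for which first-order beliefs suffice for exact optimality, for all sources, distortions and finite horizons. They suffice if and only if the outer channel has zero capacity or includes the inner channel in Shannon's sense. The same condition governs the complexity of optimal design. For each fixed rational channel of positive inner capacity, comparing the optimal distortion with a threshold, with the horizon in unary, is PSPACE-complete if the condition holds and NEXP-complete if it fails. Both hardness results hold for one fixed source transition matrix and fixed running and terminal distortions.

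## I. Problem formulation and main result

We work with the real-time broadcast system of Mahajan [1]. All alphabets are finite, and time runs over $t=1,\dots,T$. The source $S_t=(U_t,V_t)$ is a time-homogeneous Markov chain with initial distribution $P_{U_1V_1}$ and transition matrix $P_{UV}$. The channel is memoryless and physically degraded:

$$\Pr(Y_t=y,Z_t=z\mid X_t=x)=Q_1(y|x)K(z|y).$$

We call $Q_1$ the *inner channel* and $Q_2=Q_1K$ the *outer channel*. Their capacities are $C_1$ and $C_2$, and their output alphabets are $\mathcal Y_1=\mathcal Y$ and $\mathcal Y_2=\mathcal Z$. A strategy consists of an encoder and two decoders,

$$X_t=c_t(S^t,Y^{t-1},Z^{t-1}),\qquad \hat U_t=g_{1,t}(Y^t,Z^{t-1}),\qquad \hat V_t=g_{2,t}(Z^t).$$

*Problem 1:* For nonnegative distortion functions $\rho_{1,t}$ and $\rho_{2,t}$, find a strategy that attains

$$J^*=\min\ \mathbb E\sum_{t=1}^T\big[\rho_{1,t}(U_t,\hat U_t)+\rho_{2,t}(V_t,\hat V_t)\big].$$

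Each encoder induces three beliefs,

$$\Xi_t=\Pr(S_t\mid Y^t,Z^t),\qquad \Theta_t=\Pr(S_t\mid Z^t),\qquad \Pi_t=\Pr(S_t,\Xi_t\mid Z^t).$$

The main theorem of [1] gives an optimal encoder of the form $X_t=c_t(S_t,\Xi_{t-1},\Pi_{t-1})$. The first-order beliefs $\Xi_t$ and $\Theta_t$ are finite dimensional, whereas $\Pi_t$ involves a measure on a simplex. We ask when $\Pi_t$ can be replaced by its marginal $\Theta_t$, and when any structural result can avoid the doubly exponential search over strategies.

*Definition 1:* A channel $Q'$ is *included* in $Q''$, written $Q'\preceq Q''$, if it is a convex combination of channels obtained from $Q''$ by deterministic pre- and post-processing [3]. The broadcast channel *collapses* if $C_2=0$ or $Q_1\preceq Q_2$. Otherwise it is *strictly nested*.

*Theorem 1:* Fix a physically degraded channel.

(a) If it collapses, every instance of Problem 1 has an optimal encoder that uses one first-order belief. It has the form $c_t(S_t,\Xi_{t-1})$ if $C_2=0$, and $c_t(S_t,\Theta_{t-1})$ if $Q_1\preceq Q_2$.

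(b) If it is strictly nested, then for every $m\ge1$ there is an instance in which no optimal encoder has the form

$$X_t=c_t(S_t,\Xi_{t-1},\Theta_{t-1},M_{t-1}),\tag{1}$$

where $M_t$ is any function of $(S^t,Y^t,Z^t)$ with at most $m$ values.

*Theorem 2:* Fix a physically degraded channel with rational entries. Consider deciding whether $J^*\le\vartheta$, given a rational source, rational distortions, a rational threshold $\vartheta$, and $T$ in unary. This problem is

(a) in P if $C_1=0$;

(b) PSPACE-complete if $C_1>0$ and the channel collapses;

(c) NEXP-complete if the channel is strictly nested.

In (b) and (c), hardness holds with fixed alphabets, a fixed $P_{UV}$, one fixed pair of distortion functions for all $t<T$, and another for $t=T$. Only $P_{U_1V_1}$, $T$ and $\vartheta$ vary.

Thus, unless EXP = NEXP, no sufficient statistic yields an exponential-time design algorithm for any strictly nested channel, even when $\Xi_t$ has fixed dimension. Both theorems concern exact optimality, and the gaps in our constructions may be exponentially small in $T$. The constructions use $U_t=V_t$, which the model permits.

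Three examples locate the boundary.

- Inclusion cannot increase capacity, so every channel with $0<C_2<C_1$ is strictly nested. This covers every cascade of two binary symmetric channels with crossover probabilities in $(0,\frac12)$.
- A channel can collapse although $Z$ is not a sufficient statistic of $Y$ for $X$. Let $X=(b_0,b_1)$ be two bits, $I$ a fair bit, $Y=(I,b_I)$ and $Z=b_I$. Then $Q_2$ includes a noiseless bit, which includes $Q_1$.
- A strictly nested channel can have $C_1=C_2$. Let $Y=(Z,I)$. Inputs 0 and 1 reach $Z$ through a binary symmetric channel with crossover $\frac14$, and $I$ is an independent Bernoulli$(\epsilon)$ bit. A third input gives a uniform $Z$ and $I=0$. For small $\epsilon>0$ this input does not raise either capacity. But each column of a channel included in $Q_2$ is zero or strictly positive, and this fails for $Q_1$.

For one receiver, first-order beliefs suffice by the work of Walrand and Varaiya [2]. Nested beliefs like those of [1] also appear as sufficient statistics in decentralized control [4, 5]. Partially observed control is PSPACE-complete [6], and decentralized control is NEXP-complete [7]; the latter phenomenon goes back to [8]. The reductions in [6, 7] choose the observation kernels and use controlled state spaces that grow with the input. Work on the complexity of one-shot broadcast coding takes the channel as input [9]. Here the channel is prescribed, the source is fixed and uncontrolled, and the encoder sees everything. The main difficulty is to stop the encoder from signaling what it knows over an arbitrary noisy channel. We know of no earlier classification of the channels in Problem 1.

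## II. Structural and complexity results

The argument has five steps.

1. *Channels that collapse.* These reduce to point-to-point problems (Section II-A).
2. *Controlling one channel use.* We remove all redundancy from the channel. We then design distortions that leave the encoder only the choice of which fresh source bit to send (Sections II-B and II-C).
3. *Simulating a game.* We chain such channel uses into questions and answers. Some are known to both decoders, and others only to the inner one (Sections II-D and II-E).
4. *Defeating first-order beliefs.* We erase the common questions from $\Xi_t$ and $\Theta_t$, and then ask for them again (Section II-F).
5. *Embedding a computation.* We let a fixed source check the answers (Section II-G).

### A. Channels that collapse

Let $J_k(\rho)$ be the least distortion when the source is sent over $Q_k$, with noiseless feedback, to one decoder with distortions $\rho=(\rho_t)$. We use the following known result ([2]; see also [1, Proposition 3] with $|\mathcal Z|=1$). Some optimal encoder depends only on $S_t$ and the decoder's posterior on $S_{t-1}$. Moreover, $J_k(\rho)=\mathcal J_1(P_{U_1V_1})$, where $\mathcal J_{T+1}=0$ and

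$$\mathcal J_t(\xi)=\min_{\tilde c}\sum_y\Big[\min_{\hat s}\sum_s\xi_y(s)\rho_t(s,\hat s)+\mathcal J_{t+1}(\xi_yP_{UV})\Big],\qquad \xi_y(s)=\xi(s)Q_k(y|\tilde c(s)).$$

Depth-first evaluation of this recursion takes polynomial space. Independent shared randomness cannot lower $J_k$, since we may fix its best realization. In particular, the noise of $K$ does not help the inner decoder, so

$$J^*=J_1(\rho_1)\quad\text{when }\rho_2=0.\tag{2}$$

*Proposition 1:* Theorem 1(a), Theorem 2(a), and the membership claims of Theorem 2(b) and (c) hold.

*Proof.* If $C_2=0$, then $Z^T$ is independent of the source under every strategy. The best outer distortion is therefore a constant computed from the source marginals. By (2), an optimal point-to-point encoder for $Q_1$ is optimal. It ignores $Z$, so the posterior it uses equals $\Xi_{t-1}$. If $C_1=0$, both distortions are such constants.

Suppose $Q_1\preceq Q_2$, and let $\rho=\rho_1+\rho_2$ on the product of the reconstruction alphabets. Revealing $Y$ to the outer decoder gives $J^*\ge J_1(\rho)$, and inclusion gives $J_1(\rho)\ge J_2(\rho)$. An optimal encoder for $Q_2$ has the form $c_t(S_t,\Theta_{t-1})$, and it attains $J_2(\rho)$ in Problem 1. Indeed, the inner decoder can simulate a copy of $Z_t$ from $Y_t$, and its best deterministic rule is no worse.

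Finally, a strategy has an exponentially long description and can be evaluated exactly in exponential time. This gives membership in NEXP. □

From now on we assume $C_2>0$. When the channel is rational, all the constants below can be chosen rational.

### B. Removing redundancy from the channel

A *pair* consists of two channels with a common input alphabet, such as $Q=(Q_1,Q_2)$. A *conversion* $\tau=(e,d_1,d_2)$ consists of maps $e:\mathcal W\to\mathcal X$ and $d_k:\mathcal Y_k\to\mathcal A_k$. It produces the pair

$$(\tau Q)_k(a|w)=\sum_{y:\,d_k(y)=a}Q_k(y|e(w)).$$

Conversions are linear and can be composed. Two pairs are *equivalent* if each is a convex combination of conversions of the other.

*Definition 2:* Let $P=(P_1,P_2)$ be a pair equivalent to $Q$ whose alphabets $\mathcal W,\mathcal A_1,\mathcal A_2$ have the least total size. A conversion $\tau$ is *faithful* if $\tau Q=P$.

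By minimality, neither $P_k$ has a zero column. The next result is related to the rigidity of equivalent single channels, proved under additional assumptions in [10]. Its proof uses linear tests of inclusion, in the spirit of [11].

*Proposition 2:*

(a) Faithful conversions exist. There are functions $r_1,r_2$ such that, for uniform $W$ and $X=e(W)$, the expectation of $r_1(W,d_1(Y))+r_2(W,d_2(Z))$ is maximized exactly by the faithful conversions.

(b) There are positive weights $\lambda_i$ with sum one such that every faithful conversion admits maps $\psi_i:\mathcal X\to\mathcal W$ and $\phi_{k,i}:\mathcal A_k\to\mathcal Y_k$ with $\psi_i\circ e=\mathrm{id}$, $d_k\circ\phi_{k,i}=\mathrm{id}$, and

$$Q_k(y|x)=\sum_{i:\,\phi_{k,i}(a)=y}\lambda_iP_k(a|\psi_i(x)),\qquad a=d_k(y).\tag{3}$$

The maps $\phi_{k,i}$ depend only on $d_k$.

(c) There are inputs $w_+,w_-$ with different rows in both $P_1$ and $P_2$, and a function $\ell$, such that $\sum_aP_1(a|w)\ell(a)$ is maximized exactly at $w=w_\pm$.

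*Proof.* We first prove the following.

(∗) *If $P$ is a convex combination, with positive weights, of conversions $\tau_iP$, then each $\tau_i$ consists of three permutations and $\tau_iP=P$.*

For a linear functional $r$, let $h_r(P')=\max_\tau r(\tau P')$, where $\tau$ preserves the alphabets of $P$. The function $h_r$ is convex, and conversions cannot increase it. Hence $h_r(\tau_iP)=h_r(P)\ge r(P)$ for all $i$ and $r$. By separation, $P$ is a convex combination of conversions of $\tau_iP$, so these two pairs are equivalent. If some component of $\tau_i$ were not a permutation, $\tau_iP$ would have a repeated input or a zero column. Deleting it would contradict minimality. Thus each $\tau_iP$ has the same Euclidean norm as $P$. Strict convexity of the squared norm gives (∗).

Fix a representation $Q=\sum_i\lambda_i\tau_iP$ with $\lambda_i>0$ and $\tau_i=(e_i,d_{1,i},d_{2,i})$. Write $P$ in any way as a convex combination of conversions $\tau Q$. By (∗), each $\tau$ of positive weight satisfies $\tau\tau_iP=P$ for all $i$, so it is faithful. Hence $P$ is a vertex of the polytope spanned by the pairs $\tau Q$. A linear functional that exposes this vertex gives (a).

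For faithful $\tau$, (∗) shows that $\sigma_i=e_i\circ e$ and $\pi_{k,i}=d_k\circ d_{k,i}$ are permutations with $P_k(a|\sigma_i(w))=P_k(\pi_{k,i}(a)|w)$. Substituting $\psi_i=\sigma_i^{-1}\circ e_i$ and $\phi_{k,i}=d_{k,i}\circ\pi_{k,i}^{-1}$ in the representation of $Q$ gives (b). In particular,

$$Q_k(y|e(w))=P_k(d_k(y)|w)\,G_k(y),\qquad G_k(y)=\sum_{i:\,\phi_{k,i}(d_k(y))=y}\lambda_i.\tag{4}$$

By (4) and $Q_2=Q_1K$, one linear map takes each row of $P_1$ to the corresponding row of $P_2$. If a row of $P_1$ were a convex combination of the other rows, $P$ would therefore be a mixture of conversions of itself with noninjective input maps. This contradicts (∗). So the rows of $P_1$ are the distinct vertices of a polytope. Its edge graph is connected, and the rows of $P_2$ are not all equal because $C_2>0$. Some edge thus joins inputs $w_\pm$ with different rows in $P_2$. Let $\ell$ expose this edge. □

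### C. Controlling one channel use

It is convenient to use payoffs in place of distortions. Each payoff below is a sum of one term per decoder, so subtracting these terms from constants gives distortion functions.

In one *step*, the source draws a fresh symbol $F$. A *local rule* $(\tilde c,\tilde g_1,\tilde g_2)$ maps $F$ to $X$, $Y$ to the inner decision, and $Z$ to the outer decision. It is *admissible* if it maximizes the expected payoff of the step.

In a *plain step*, $F=W$ is uniform on $\mathcal W$. Decoder $k$ outputs $\hat a_k\in\mathcal A_k$, and the payoff is $r_1(W,\hat a_1)+r_2(W,\hat a_2)$. The admissible rules are the faithful conversions. By (4), the channel from $W$ to the output of decoder $k$'s channel is then determined by $\tilde g_k$. The posterior of $W$ given that output $y$ is the normalized column $d_k(y)$ of $P_k$. Its distribution $\mu_k$ is the same for all admissible rules.

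A *selection step* has a finite index set $\Gamma$ and is either *private* or *public*. With probability $\frac12$, $F=W$ is uniform on $\mathcal W$, and we set $R=0$. Otherwise $F=R=(R_j)_{j\in\Gamma}$ is a vector of independent fair signs. Decoder $k$ outputs $(\hat a_k,\hat\jmath_k,\hat r_k)\in\mathcal A_k\times\Gamma\times\{\pm1\}$. The payoff has three terms:

1. $r_1(W,\hat a_1)+r_2(W,\hat a_2)$, paid when $R=0$;
2. $\ell(\hat a_1)$, paid when $R\ne0$;
3. $\hat r_1R_{\hat\jmath_1}$, plus $\hat r_2R_{\hat\jmath_2}$ if the step is public.

There are finitely many local rules. We may therefore weight these terms so that admissible rules maximize their expectations lexicographically, in the order listed.

*Definition 3:* At a selection step, let $\eta_j(y)=\mathbb E[R_j\mathbf 1\{Y=y\}]$. An output $y$ is *live* if $\eta_j(y)\ne0$ for some $j$.

*Proposition 3:* There is a constant $\kappa>0$ such that admissible rules at a selection step have the following properties.

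(a) The channel from $F$ to $Y$ is determined by $\tilde g_1$.

(b) Each live $y$ has exactly one *selected index* $j(y)$ with $\eta_{j(y)}(y)\neq0$. The numbers $p(j)=\kappa^{-1}\sum_y|\eta_j(y)|$ form a probability distribution.

(c) The map $\tilde g_2$ determines a letter $z^*$ such that $K(z^*|y)>0$ for some live $y$. At a public step, $\tilde g_2$ also determines $p$ and an index $j^*$, and this $y$ can be chosen with $j(y)=j^*$.

(d) For every $j$, some admissible rule has $p(j)=1$. At a private step, these rules can share the same $\tilde g_2$.

*Proof.* The first payoff term forces $(e,d_1,d_2)$ to be faithful, where $e=\tilde c|_{\mathcal W}$ and $d_k$ is the first component of $\tilde g_k$. By (3), given input $x$, the second term has mean $\sum_i\lambda_i\sum_aP_1(a|\psi_i(x))\ell(a)$. It is maximal exactly when, for every $i$ and every $R\ne0$,

$$\psi_i(\tilde c(R))=w_{b_i(R)}\quad\text{for some sign }b_i(R).$$

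Put $\Delta_k(a)=\frac12[P_k(a|w_+)-P_k(a|w_-)]$. Neither vector $\Delta_k$ is zero. Given $R\ne0$, the mean of $\hat r_kR_{\hat\jmath_k}$ is

$$\sum_i\lambda_i\sum_a\Delta_k(a)\,\hat r_k(y)\,\mathbb E[b_i(R)R_{\hat\jmath_k(y)}\mid R\ne0]\ \le\ \|\Delta_k\|_1,$$

where $y=\phi_{k,i}(a)$. Equality holds exactly when, for all $i$ and all $a$ with $\Delta_k(a)\ne0$,

$$b_i(R)=\operatorname{sgn}(\Delta_k(a))\,\hat r_k(y)\,R_{\hat\jmath_k(y)},\qquad y=\phi_{k,i}(a).\tag{5}$$

Equality is attained for both decoders by taking $\tilde c(R)=e(w_{R_j})$, $\hat\jmath_k\equiv j$ and $\hat r_k(y)=\operatorname{sgn}\Delta_k(d_k(y))$, with either sign at a zero. At a private step, $(\hat\jmath_2,\hat r_2)$ is irrelevant and can be held constant. This proves (d). It also shows that every admissible rule satisfies (5) for $k=1$, and for $k=2$ at a public step.

Consequently $b_i(R)=\pm R_{j_i}$, where the sign and the index $j_i$ are determined by $\tilde g_1$. At a public step they are also determined by $\tilde g_2$. Now (3) gives (a). For each $k$ for which (5) holds, (3) also gives

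$$\mathbb E[R_j\mathbf 1\{\text{decoder }k\text{ receives }y\}]=\tfrac12|\Delta_k(d_k(y))|\,G_k(y)\,\hat r_k(y)\,\mathbf 1\{j=\hat\jmath_k(y)\}.\tag{6}$$

This proves (b), with $\kappa=\frac12\|\Delta_1\|_1$ and $p(j)=\sum_{i:j_i=j}\lambda_i$. In particular, $\tilde g_2$ determines $p$ at a public step.

Let $z^*$ be the first letter with $\Delta_2(d_2(z^*))G_2(z^*)\ne0$. It exists because $G_2$ sums to one on each fiber of $d_2$. By (4),

$$\Delta_2(d_2(z^*))G_2(z^*)=\sum_y\Delta_1(d_1(y))G_1(y)K(z^*|y).$$

Some summand is nonzero, and its $y$ is live by (6). At a public step, let $j^*=\hat\jmath_2(z^*)$. Then (6) with $k=2$ shows that $\sum_y\eta_{j^*}(y)K(z^*|y)\ne0$. This completes (c). □

### D. Ruling out signaling

Fix a schedule of steps with independent fresh symbols $F_1,\dots,F_T$. We attach a hidden sign to the source. Choose a row vector $v\in(-1,1)^D$ and $D\times D$ matrices $B_t(f)$ with entries in $(-1,1)$. Let $H_0,H_1,\dots$ be uniform on $\{1,\dots,D\}$, and let $\zeta_0,\zeta_1,\dots$ be uniform on $[-1,1]$. These variables and the fresh symbols are all independent. Define

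$$\Sigma_0=\operatorname{sgn}(v(H_0)-\zeta_0),\qquad \Sigma_t=\Sigma_{t-1}\operatorname{sgn}\big(B_t(F_t)[H_{t-1},H_t]-\zeta_t\big).$$

Then

$$\mathbb E[\Sigma_t\mid F^t,H_0,\dots,H_t]=v(H_0)\prod_{l=1}^tB_l(F_l)[H_{l-1},H_l].\tag{7}$$

The source is $U_t=V_t=(\text{phase},F_t,H_t,\Sigma_t)$. The phase is $t$, or $t$ modulo the period if the schedule and the matrices are periodic. This is a finite time-homogeneous Markov chain, and $v$ enters only its initial distribution. We will specify $v$ and $B_t(\cdot)$ only up to positive scale factors.

Besides the payoffs of the steps, we may pay a *bonus* $\varepsilon_t\hat\Sigma_t\Sigma_tu(H_t)$. Here $\varepsilon_t>0$, $u$ is a column vector, and $\hat\Sigma_t\in\{\pm1\}$ is an extra output of the inner decoder.

Condition on everything generated before step $t$ and on $(H_t,\zeta_t)$. Any strategy then acts as a local rule, and $F_t$ retains its distribution. We call the strategy *admissible* if this local rule is almost surely admissible at every step.

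*Proposition 4:* There is $\gamma>0$, depending only on the types of steps used, with the following property. If the total bonus is bounded in absolute value by $\gamma/3$, every optimal strategy is admissible. Under an admissible strategy with the best guess $\hat\Sigma_t$, the expected bonus at time $t$ is

$$\varepsilon_tD^{-t-1}\,\mathbb E\,\big|v\bar B_1\cdots\bar B_tu\big|,\qquad \bar B_l=\mathbb E[B_l(F_l)\mid Y^l,Z^{l-1}].\tag{8}$$

*Proof.* Let $\gamma$ be the least loss of expected payoff incurred by an inadmissible local rule. Suppose a strategy uses $\Lambda>0$ inadmissible rules in expectation. We repair it at every history as follows.

Keep $\tilde g_2$ if it belongs to an admissible rule, and otherwise replace it by one that does. Keep $\tilde g_1$ if it belongs to an admissible rule together with the new $\tilde g_2$, and otherwise replace it by one that does. Let the encoder apply to $F_t$ a fixed admissible completion of $(\tilde g_1,\tilde g_2)$. Keep the guessing functions. Because the feedback is nested, each terminal has the information that this repair requires.

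The expected payoff of the steps rises by at least $\gamma\Lambda$. Now run both strategies on the same source. As long as their histories agree and the original rule is admissible, they use the same $\tilde g_1$. By (4) and Proposition 3(a), their next channel outputs can be coupled to agree. The histories therefore differ with probability at most $\Lambda$, and the expected bonus falls by at most $2\gamma\Lambda/3$. So the original strategy was not optimal.

Under an admissible strategy, the likelihood of $(y_l,z_l)$, given the earlier outputs, depends on the source only through $F_l$. Given $(Y^t,Z^t)$, the fresh symbols are therefore independent, each with its one-step posterior. The variables $H_l$ and $\zeta_l$ remain independent of them and keep their prior distribution. By (7),

$$\mathbb E[\Sigma_t\mathbf 1\{H_t=h\}\mid Y^t,Z^t]=D^{-t-1}(v\bar B_1\cdots\bar B_t)(h).\tag{9}$$

The right side does not depend on $Z_t$, and (8) follows. □

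A history of channel outputs is *live* if it has positive probability and its inner output is live at every selection step. Proposition 3 has two consequences that we use repeatedly.

*Implementation.* Prescribe an index at each selection step, as a function of the past $(Y,Z)$ at private steps and of the past $Z$ at public steps. By part (d), an admissible strategy selects these indices. It uses one fixed faithful conversion at all plain steps.

*Extension.* Under an admissible strategy, consider several live histories with the same sequence of outer outputs. They share $\tilde g_2$, so they can all be extended to live histories by one common $z$. At a plain step, any $z$ of positive probability will do, by (4). At a selection step we use $z^*$. At a public step, the extensions can all be given the same selected index $j^*$.

### E. Questions and answers

For a function $s$ on $\mathcal W$ and an admissible plain step, write

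$$\bar s(y)=\mathbb E[s(W)\mid Y=y],\qquad \tilde s(z)=\mathbb E[s(W)\mid Z=z].$$

Only outputs of positive probability are considered. We call $y$ and $z$ *compatible* if the pair has positive probability.

*Proposition 5:* There are functions with values in $(-1,1)$ that have the following properties under every admissible plain rule.

(a) A function $s_2$ such that $\tilde s_2$ is never zero and takes both signs.

(b) If the channel is strictly nested, functions $s_0,s_1$ such that $\bar s_1$ is never zero and the following hold for a set $\mathcal Z_0$ determined by $\tilde g_2$:

- every $z\in\mathcal Z_0$ has $\tilde s_0(z)=0$ and is compatible with some $y$ having $\bar s_1(y)<0$;
- some $z\in\mathcal Z_0$ is compatible with some $y$ having $\bar s_0(y)>0$ and $\bar s_1(y)>0$.

*Proof.* Since $C_2>0$, the distribution $\mu_2$ has at least two atoms. A hyperplane that separates two atoms and avoids all of them gives (a).

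Suppose $\mu_1=\mu_2$. Given an output of $P_2$, draw an output of $P_1$ with the same posterior, in proportion to the marginal probabilities. This simulates $P_1$, so $Q_1\preceq P_1\preceq P_2\preceq Q_2$. For a strictly nested channel there is therefore a posterior $\theta$ with $\mu_2(\{\theta\})>\mu_1(\{\theta\})$.

Choose $s_0$ with mean zero under $\theta$ and nonzero mean under every other atom of $\mu_1$. Obtain $s_1$ by subtracting a positive constant that is too small to change these nonzero signs. Let $\mathcal Z_0$ consist of the letters whose posterior is $\theta$.

For $z\in\mathcal Z_0$, degradedness gives $\mathbb E[\bar s_0(Y)\mid Z=z]=0$. So some compatible $y$ has $\bar s_0(y)\le0$, and hence $\bar s_1(y)<0$. Since $\Pr(Z\in\mathcal Z_0)>\mu_1(\{\theta\})$, some $z\in\mathcal Z_0$ is compatible with a $y$ having $\bar s_0(y)\ne0$. The zero conditional mean makes this $z$ compatible with a $y$ having $\bar s_0(y)>0$, and hence $\bar s_1(y)>0$. □

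*Definition 4:* A *move* with score $s$ and square matrices $A_0,A_1$ is a plain step followed by a selection step with $\Gamma=\{0,1\}$. Its two matrices $B_t$ act on pairs of row vectors by

$$(\xi,\xi')\mapsto\big(\xi,(1+s(W))\xi\big),\qquad (\xi,\xi')\mapsto\big(R_0\,\xi A_0+R_1\,\xi'A_1,\ 0\big).$$

A *private question* has score $s_1$ and a private selection. A *public question* has score $s_2$ and a public selection. An *answer*, private or public, has score zero.

Suppose the selection step has a live output $y$, and let $j=j(y)$. We call $j$ the *bit* of the move. In the product (8), the move sends $(\xi,0)$ to $\pm\omega\,(\xi A_j,0)$, where

$$\omega=(1+j\bar s)\,\big|\mathbb E[R_j\mid Y=y]\big|>0.$$

Here $\bar s$ is evaluated at the output of the plain step. If $y$ is not live, the product becomes zero, and we set $\omega=0$.

The *true bit* of a private question is $\mathbf 1\{\bar s_1>0\}$. That of a public question is $\mathbf 1\{\tilde s_2>0\}$. An admissible strategy is *honest* if, after every live history, $p$ is concentrated on the true bit at each question. Define

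$$\omega^*=\begin{cases}\kappa(1+\mathbb E\max(\bar s_1,0))&\text{for a private question,}\\ \kappa(1+\mathbb E\max(\tilde s_2,0))&\text{for a public question,}\\ \kappa&\text{for an answer.}\end{cases}$$

These constants do not depend on the strategy, because $\mu_1$ and $\mu_2$ do not.

*Proposition 6:* For $L$ moves, an admissible strategy, and any $\Phi:\{0,1\}^L\to[0,1]$,

$$\mathbb E[\omega_1\cdots\omega_L\,\Phi(j_1,\dots,j_L)]\le\omega_1^*\cdots\omega_L^*.\tag{10}$$

Equality holds if and only if the strategy is honest and $\Phi=1$ on every complete live history.

*Proof.* Given the history before a move, Proposition 3(b) gives $\mathbb E\,\omega=\kappa(1+\mathbb E[p(1)\bar s])$. In a public move, $p$ is a function of the outer outputs, so $\bar s$ can be replaced by $\tilde s$ in this expectation. Thus $\mathbb E\,\omega\le\omega^*$. At a question there are no ties, so equality holds exactly when $p$ is almost surely concentrated on the true bit. Now use $\Phi\le1$ and condition successively on the moves. The product of the earlier weights is positive exactly on live histories, which gives the condition for equality. □

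### F. Defeating first-order beliefs

*Proof of Theorem 1(b).*

*Stage 1: The instance.* Choose $n$ with $2^n>m|\mathcal A_1||\mathcal A_2|$, and let $T=2n+5$. The schedule consists of one private question, $n$ public questions, two plain steps, and a public selection with $\Gamma=\{0,1\}^n$. Number the moves $0,\dots,n$.

Take unit vectors $\delta_{\mathbf b}$ indexed by binary strings of length at most $n+1$. Let $v=(\delta_\emptyset,0)$. Set $\delta_{\mathbf b}A_j=\delta_{\mathbf bj}$, except that the result is zero if $\mathbf b$ is the one-letter string $0$ or has length $n+1$. Let $B_{T-2}(w)=s_0(w)I$ and $B_{T-1}(w)=I$. Let $B_T$ be diagonal, with entry $R_{\mathbf q}$ at the coordinate $(\delta_{1\mathbf q},0)$ for each $\mathbf q\in\Gamma$, and zeros elsewhere.

Pay bonuses at times 2 and $T$, with $u$ the all-ones vector. There are finitely many strategies. For small $\varepsilon_2$ and much smaller $\varepsilon_T$, an optimal strategy is therefore admissible, maximizes the first bonus, and subject to this maximizes the second. Fix an optimal strategy.

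The first bonus is proportional to $\mathbb E\,\omega_0$, so the private question is treated honestly. The second bonus is proportional to

$$\mathbb E\big[\mathbf 1\{j_0=1\}\,\omega_0\,\omega_1\cdots\omega_n\,|\bar s_0|\;p_T(j_1\dots j_n)\big],$$

where $\bar s_0$ refers to step $T-2$ and $p_T$ is the distribution $p$ at step $T$. Honesty fixes the positive number $\mathbb E[\mathbf 1\{j_0=1\}\omega_0]$. The conditional mean of $|\bar s_0|$ is also a positive constant.

Bound the other factors as in Proposition 6, and use $p_T\le1$. The resulting bound is attained by an honest strategy whose last selection repeats the $n$ public bits. Hence the optimal strategy is honest on live histories with $j_0=1$. On those that also have $\bar s_0\ne0$, it satisfies $p_T(j_1\dots j_n)=1$.

*Stage 2: Two histories for each question.* For each $\mathbf q\in\{0,1\}^n$, we build two live histories of length $T-1$ with the same outer outputs.

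At time 1, choose $z\in\mathcal Z_0$ compatible with both signs of $\bar s_1$. This gives a *0-history* with $j_0=0$ and a *1-history* with $j_0=1$. Extend them together, choosing outer outputs for which the true public bits are $\mathbf q$. At time $T-2$, choose $z\in\mathcal Z_0$ so that the 1-history can be extended with $\bar s_0>0$, and extend it in this way. Extend both histories arbitrarily at time $T-1$.

By Stage 1, $p_T(\mathbf q)=1$ after the 1-history. The last step is public, so the same holds after the 0-history.

*Stage 3: The beliefs forget the question.* After the 0-history, the vector in (9) is zero from time 4 onward. Under $\Xi_{T-1}$, the pair $(H_{T-1},\Sigma_{T-1})$ is therefore uniform and independent of $F_{T-1}$. So $\Xi_{T-1}$ is determined by the letter $d_1(y_{T-1})\in\mathcal A_1$.

By (4), the likelihoods of the last two outer outputs do not depend on the earlier inner outputs. Given $Z^{T-1}$, the symbols $F_{T-2}$ and $F_{T-1}$ are thus independent of each other and of all the other independent variables that generate the source. At time $T-1$, expression (7) contains the factor $s_0(F_{T-2})$, whose posterior mean is zero. So $(H_{T-1},\Sigma_{T-1})$ is uniform and independent of $F_{T-1}$ under $\Theta_{T-1}$ as well. Hence $\Theta_{T-1}$ is determined by the letter $d_2(z_{T-1})\in\mathcal A_2$.

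Suppose the encoder has the form (1). For each $\mathbf q$, choose a source trajectory $S^{T-1}$ that has positive probability jointly with its 0-history. By the choice of $n$, two strings $\mathbf q\ne\mathbf q'$ give the same value of $(\Xi_{T-1},\Theta_{T-1},M_{T-1})$. The encoder then applies the same function to $S_T$ in both cases.

All entries of $B_T$ lie in $(-1,1)$, so every value of $(F_T,H_T,\Sigma_T)$ has positive probability in both cases. By admissibility, the row $Q_1(\cdot|X_T)$ depends only on $F_T$ in each case. The two channels from $F_T$ to $Y_T$ are therefore equal, and so are the two distributions $p_T$. But one is concentrated on $\mathbf q$ and the other on $\mathbf q'$, a contradiction. □

### G. Embedding a computation

It remains to prove the hardness claims of Theorem 2. A *round* consists of five moves: a private question, a private answer, a public question, a public answer, and a second private answer. The first four bits of a round are its *data*. The fifth bit will certify a computation.

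Testing equality of strings through binary expansions is classical for probabilistic automata [12]. The idea of placing the input in the initial distribution of a fixed automaton appears in [13]. We need the following finite-horizon version.

*Proposition 7:* For each polynomial-time predicate $\mathsf{Test}$, there are rational matrices $A_0,A_1$ and a rational vector $u$ with the following property. From a string $\chi$ and a unary integer $N_0$, one can compute in polynomial time a unary integer $N\ge N_0$ and a rational vector $v$ with entries in $[0,1]$ such that

$$\Phi(j_1,\dots,j_{5N})=vA_{j_1}\cdots A_{j_{5N}}u\in[0,1].$$

If $\Phi=1$, then $\mathsf{Test}$ accepts $\chi$ together with the data of the first $N_0$ rounds. Moreover, each fifth bit can be chosen as a function of the earlier bits so that the converse holds.

*Proof.* A finite automaton with one binary queue simulates a Turing machine with polynomial overhead. It keeps the configuration and an end marker in the queue, and rotates the queue once per simulated step.

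There is thus a queue machine, depending only on $\mathsf{Test}$, that works as follows. Its queue initially holds $1^{N_0}0$ followed by a self-delimiting code of $\chi$. In each round it receives four data bits, removes at most one bit from the queue, and appends a bounded number of bits. Using the prefix as a counter, it stores the data of the first $N_0$ rounds. It then evaluates $\mathsf{Test}$, empties the queue, and halts within $N$ rounds. It never reads an empty queue.

Run its finite control without the queue, supplying the fifth bit of the round whenever it requests a queue bit. Let $\mathbf r$ be the string of bits supplied. Let $\mathbf w$ be the initial content followed by all appended bits. If the supplied bits are correct, then $\mathbf r=\mathbf w$ at the end.

Conversely, suppose $\mathbf r=\mathbf w$ at the end and the first $i-1$ supplied bits are correct. The control then follows the true run up to its $i$th request. The true queue is nonempty at that moment, and its first bit is the $i$th bit of $\mathbf w$. So the $i$th supplied bit is correct, and by induction all are.

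Define an injective map from binary strings to $(0,1)$ by $\mathrm{val}(\emptyset)=\frac12$ and $\mathrm{val}(\mathbf bj)=\frac12(\mathrm{val}(\mathbf b)+j)$. Let $\nu=(1,\mathrm{val}(\mathbf r),\mathrm{val}(\mathbf w))$. Include the position within the round in the control state. Given this state and the next bit, $\nu$ is updated by a fixed linear map. Hence $\delta_{\rm state}\otimes\nu\otimes\nu$ is updated by two fixed matrices $A_0,A_1$. Let $v$ be its initial value. The quantity

$$\Phi=\mathbf 1\{\text{the control has accepted}\}\,\big[1-(\mathrm{val}(\mathbf r)-\mathrm{val}(\mathbf w))^2\big]$$

is a fixed linear function of this vector, and it has the required properties. □

*Proof of Theorem 2.*

*Stage 1: A fixed system.* Use $N$ rounds with the matrices of Proposition 7, padding $v$ and $u$ with zeros. Pay one bonus at time $T=10N$, with a fixed small coefficient. The phase has period 10. Thus the alphabets, $P_{UV}$, and the running and terminal distortions depend only on the channel and on $\mathsf{Test}$.

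All admissible strategies earn the same expected payoff from the steps. Let $\vartheta$ be the total distortion that corresponds, through (8), to equality in (10). It is rational and computable in polynomial time. By Propositions 4 and 6,

$$J^*\le\vartheta\iff\text{some honest strategy has }\Phi=1\text{ on every complete live history.}\tag{11}$$

*Stage 2: Strictly nested channels.* Given a circuit $\chi$ that decides adjacency in a graph on $\{0,1\}^n$, it is NEXP-complete to decide whether the graph is 3-colorable [14]. We use the standard two-prover test for colorings.

Let $N_0=n^2|\mathcal Z|+n+4$, and read the data as follows.

- The first rounds form $n$ blocks of $n|\mathcal Z|$ rounds each. The $i$th bit of a vertex $\mathbf x$ is the OR of the private question bits in block $i$.
- The first private answers of the next two rounds give $\alpha\in\{0,1\}^2$.
- The public questions of the next $n$ rounds give a vertex $\mathbf q$.
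- The public answers of the last two rounds give $\beta\in\{0,1\}^2$.

The predicate $\mathsf{Test}$ requires that $\alpha,\beta\ne00$, that $\alpha=\beta$ if $\mathbf x=\mathbf q$, and that $\alpha\ne\beta$ if $\mathbf x$ and $\mathbf q$ are adjacent.

Suppose the graph is 3-colorable. Select the true bit at each question. Answer privately with the color of $\mathbf x$ and publicly with the color of $\mathbf q$, and supply the correct fifth bits. Set all other answers to zero. The public selections depend only on the outer outputs, so this can be implemented, and $J^*\le\vartheta$ by (11).

Conversely, take a strategy as in (11). We construct live histories, one for each $\mathbf x\in\{0,1\}^n$, that all have the same outer outputs.

Suppose that at the start of block $i$ we have such a history for each prefix of length $i-1$. At each private question in the block, use a letter $z\in\mathcal Z_0$. By Proposition 5(b) and honesty, each of these histories can be continued with question bit 0 throughout the block. At each question, each of these continuations also has some $z\in\mathcal Z_0$ that permits a branch with bit 1.

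Choose $z$ to permit this for at least a fraction $1/|\mathcal Z|$ of the prefixes that have not yet branched, and create those branches. Extend all existing branches with the same outer outputs. At the end of the block, the number of prefixes that have not branched is at most

$$2^n(1-1/|\mathcal Z|)^{n|\mathcal Z|}\le 2^n\exp(-n)<1.$$

So every prefix has both continuations, which completes the induction.

Extend the $2^n$ histories together through two more rounds. Let $\alpha(\mathbf x)$ be the private answer in the history for $\mathbf x$. Now, separately for each $\mathbf q$, extend the whole family with outer outputs whose true public bits are $\mathbf q$. This is possible by Proposition 5(a), and honesty makes the selected bits equal to $\mathbf q$. Extend through the public answers using the common indices $j^*$. This gives an answer $\beta(\mathbf q)$ that does not depend on $\mathbf x$.

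Finally, extend to time $T$. Since $\Phi=1$ on all these histories, $\mathsf{Test}$ accepts $(\mathbf x,\alpha(\mathbf x),\mathbf q,\beta(\mathbf q))$ for all $\mathbf x$ and $\mathbf q$. Hence $\alpha=\beta$, and this function is a proper 3-coloring. This proves (c).

*Stage 3: Channels that collapse.* Let $C_1>0$. Consider first the auxiliary channel with the same $Q_1$ and with $Z=Y$. Its outer capacity is positive. Only private questions used strict nesting, so Stage 1 applies once they are replaced by private answers.

Let $\chi$ be a quantified formula $\forall q_1\exists\beta_1\cdots\forall q_{N_0}\exists\beta_{N_0}\,\varphi$, whose truth is PSPACE-complete to decide. Let $\mathsf{Test}$ evaluate $\varphi$ on the public questions and answers. A winning strategy for the formula gives a strategy as in (11). Conversely, under a strategy as in (11), every live history can be extended with either value of the next public question, and then with some answer. Choosing one such extension for each sequence of questions gives a winning strategy for the formula.

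The optimal distortion for the auxiliary channel is $J_1(\rho_1+\rho_2)$. Since $U_t=V_t$, we may assign the distortion $\rho_1+\rho_2$ to the inner decoder of the given channel, and zero to its outer decoder. By (2), the optimal distortion is the same. This proves hardness in (b). Proposition 1 supplies the remaining claims. □

## III. Conclusion

The second-order belief in the structural result of [1] can be replaced by a first-order belief, for all sources and distortions, exactly when the broadcast problem reduces to a point-to-point problem. This happens when the outer channel is useless or includes the inner channel. For every other physically degraded channel, first-order beliefs can fail even with any prescribed finite amount of extra memory. If such a channel is rational, exact design is NEXP-complete for a single fixed transition matrix and fixed distortions. These results do not address near-optimal design at a fixed accuracy, or the special case of independent static messages with an error-probability criterion.
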